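# On the complexity of KKT points in nonlinear robust optimization without lower-level concavity

Claude

*Autonomous unpublished manuscript*

**Abstract** We study smooth robust optimization problems which are neither convex in the decision nor concave in the uncertainty. The task is to satisfy the KKT conditions of semi-infinite programming locally: a decision must be approximately stationary for a convex combination of finitely many scenarios, which are themselves approximately stationary and have nearly equal values. First, we give a sequential convex programming method whose number of function evaluations is independent of both dimensions, though exponential in the inverse square of the upper-level tolerance. For box constraints and an inverse polynomial upper-level tolerance, the method places the problem in the class CLS, whereas the version with one scenario is known to be PPAD-complete. Second, we show that the problem is UEOPL-hard when all tolerances are inverse polynomial, however many scenarios are allowed. A fully polynomial local method would therefore solve P-matrix linear complementarity problems and simple stochastic games in polynomial time. Finally, we prove that at these tolerances no black-box reduction can strengthen the hardness result to CLS.

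**Keywords** Robust optimization · Semi-infinite optimization · Sequential convex programming · Computational complexity

**Mathematics Subject Classification** 90C34 · 90C47 · 90C60

## 1 Introduction

We are concerned with worst-case design problems of the form

$$\min_{x\in X}\;V(x),\qquad V(x):=\max_{w\in W}F(x,w),\tag{1}$$

where $F$ is smooth and the sets $X\subset\mathbb R^{n_x}$ and $W\subset\mathbb R^{n_w}$ are convex and compact. Both dimensions may be large.

For many convex models, (1) has a tractable conic reformulation [1]. If $F$ is only concave in $w$, approximate stationary points can still be found at a cost polynomial in the inverse tolerance [20]. Related guarantees hold under a Polyak–Łojasiewicz condition [21] or for a small set $W$ [22]. Houska and Diehl [18] create the missing concavity. Given a bound $2\bar\lambda$ on the eigenvalues of $\nabla_w^2F$ over the unit ball, they replace $F$ by the overestimate $F+\bar\lambda(1-\|w\|^2)$. Their algorithm then needs only one scenario per maximization problem.

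The bound $\bar\lambda$ is often unavailable, and it may introduce conservatism. In the numerical example of [18] it is only checked by sampling. What is established there in the end is a stationary point of the original problem whose scenarios are local maximizers. This raises the question of how hard it is to reach such a local solution directly. Classical exchange and reduction methods [7,17] do not answer it, since their analysis assumes that the lower level is solved globally.

If one insists on a single scenario, the answer has recently been found. Following the work [10] on coupled constraints, the problem was shown to be PPAD-hard on a product of boxes, even at inverse polynomial accuracy [3,5], and to need exponentially many queries [4]. However, a single scenario is not the right optimality condition for (1). Without concavity, a robust optimum may balance several worst cases, and the KKT conditions of semi-infinite programming allow for this [17]. They admit more solutions, so the known hardness results do not apply. Positive results exist for other solution concepts, which restrict the players' moves [19] or replace the adversary by a smooth algorithm [14].

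The main contribution of this paper is to locate the complexity of the conditions with several scenarios. For boxes, polynomially bounded derivatives and inverse polynomial tolerances, the picture is as follows.

| Lower level | Scenarios | Complexity |
|---|---|---|
| concave | one | polynomial [20] |
| nonconcave | any finite number | **in CLS and UEOPL-hard** (Theorems 2 and 3) |
| nonconcave | one | PPAD-complete [3,5,10] |

Thus, additional scenarios make the problem strictly easier unless $\mathrm{PPAD}\subseteq\mathrm{PLS}$. They do not make it polynomial unless every problem in UEOPL is polynomial.

Section 2 introduces the optimality conditions. In Sect. 3 we develop a method which needs only local steps in $w$, and we derive the membership in CLS. Section 4 contains the hardness proof. In Sect. 5 we show that black-box reductions cannot make the middle row CLS-complete. Section 6 concludes.

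## 2 Optimality conditions for nonconcave robust counterpart problems

Throughout, $\|\cdot\|$ is the Euclidean norm.

**Assumption 1** There are constants $L,D\ge1$ and $0<\rho\le L$ such that $\operatorname{diam}W\le D$, the gradient of $F$ is $L$-Lipschitz and has norm at most $L$ on $X\times W$, and $F(\cdot,w)+\frac\rho2\|\cdot\|^2$ is convex on $X$ for every $w\in W$.

Note that $\rho=L$ is always admissible.

**Definition 1** Let $\varepsilon,\delta\in(0,1]$. An *$(\varepsilon,\delta)$-KKT point* consists of a decision $x\in X$, scenarios $w_1,\dots,w_k\in W$, and positive weights $\mu_i$ with sum one, such that

$$\sum_i\mu_i\nabla_xF(x,w_i)^T(x'-x)\ge-\varepsilon\quad\text{for all }x'\in X\text{ with }\|x'-x\|\le1,\tag{2}$$

$$\nabla_wF(x,w_i)^T(w-w_i)\le\delta\quad\text{for all }w\in W\text{ and all }i,\tag{3}$$

$$|F(x,w_i)-F(x,w_j)|\le\delta\quad\text{for all }i,j.\tag{4}$$

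By the theorems of Danskin and Carathéodory, every local minimizer of $V$ satisfies these conditions exactly with at most $n_x+1$ scenarios. One scenario is not enough for this. For $F=(x-w)^2$ on $[-1,1]^2$, the robust optimum is $x=0$ with scenarios $\pm1$. The only exact solutions with $k=1$ are the points $x=w$, where $w$ minimizes $F(x,\cdot)$.

**Definition 2** In the problem ROBUST-KKT, we have $X=[-1,1]^{n_x}$ and $W=[-1,1]^{n_w}$. The input is a polynomial-time procedure which evaluates $F$ and $\nabla F$ exactly at rational points, together with integers $L$, $1/\varepsilon$ and $1/\delta$ in unary. It is promised that $|F|\le L$, that $\|\nabla F\|\le L$, and that $\nabla F$ is $L$-Lipschitz. The task is to find an $(\varepsilon,\delta)$-KKT point.

Recall that PPAD is the class of search problems associated with Brouwer's theorem, while PLS is associated with local search. We use the relations

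$$\mathrm{UEOPL}\subseteq\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$$

from [12,13]. The defining problem of UEOPL is recalled in Sect. 4.1. We say that a promise problem is in a class if it reduces in polynomial time to a member of that class.

## 3 Sequential convex programming with a stack of subproblems

In this section, $x^0\in X$ and $w^0\in W$ are given. After adding a constant to $F$, we assume that

$$F(x,w^0)\ge0\ \text{ for all }x\in X,\qquad V(x^0)\le\Delta.\tag{5}$$

We use the constants

$$r:=\frac{\varepsilon}{4\rho},\qquad h:=\frac{\rho r^2}{20}=\frac{\varepsilon^2}{320\rho},\qquad \omega:=\min\Big\{\frac{\delta^2}{8LD^2},\frac{\varepsilon^2}{64L}\Big\},\qquad\gamma:=\frac{\rho\omega^2}{32L^2}.$$

Since $V$ cannot be evaluated, it cannot serve as a merit function. Instead, we measure progress by lower bounds on $V$ at several points at once. The lower models are built as in proximal bundle methods [16].

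A *cut* is a quadratic function $c$ with Hessian $-\rho I$, together with a scenario $w$ such that $c\le F(\cdot,w)$ on $X$. We need two kinds. The initial cut $c_z(x):=-\frac\rho2\|x-z\|^2$ has scenario $w^0$. The cut generated at $(y,w)$ is

$$c(x):=F(y,w)+\nabla_xF(y,w)^T(x-y)-\tfrac\rho2\|x-y\|^2.\tag{6}$$

A *frame* $(z,B)$ consists of a center $z\in X$ and a finite set $B$ of cuts. Its subproblem is

$$m:=\min_{x\in X}\;\varphi(x),\qquad\varphi(x):=\max_{c\in B}c(x)+\rho\|x-z\|^2.\tag{7}$$

We call $m$ the *value* of the frame and $\lfloor m/h\rfloor$ its *level*. As $\varphi$ is strongly convex, the minimizer $y$ is unique and

$$\varphi(x)\ge m+\tfrac\rho2\|x-y\|^2\quad\text{on }X.\tag{8}$$

There are at most $n_x+1$ active cuts $c_i$, with positive weights $\mu_i$ summing to one, such that $y$ minimizes $\sum_i\mu_ic_i+\rho\|\cdot-z\|^2$ on $X$. We always discard the other cuts, which changes neither $m$ nor $y$.

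The method maintains a stack of frames and starts with the single frame $(x^0,\{c_{x^0}\})$. If $(z,B)$ is the top frame and $y$ is its minimizer, one iteration reads as follows.

1. If $\|y-z\|>r$, push the frame $(y,\{c_y\})$ and go to Step 3.
2. Otherwise, let $v:=\max_{c\in B}c(y)$ and let $w_i$ be the scenarios of $B$. Let $\bar w_i$ maximize $\nabla_wF(y,w_i)^Tw$ over $W$. The *candidates* are the points $w_i$, the points $w_i+\frac{\delta}{LD^2}(\bar w_i-w_i)$, and any further points of $W$ which the user wishes to try. If some candidate $w$ satisfies $F(y,w)>v+\omega$, add its cut (6) to $B$. If there is no such candidate, stop and return $y$, $(w_i)$ and $(\mu_i)$.
3. As long as the top frame has a frame below it whose level is not larger, move the cuts of the top frame into that frame and delete the top frame.

### 3.1 Global convergence analysis

**Lemma 1** *If the method stops, it returns an $(\varepsilon,\delta)$-KKT point.*

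*Proof* All cuts in $B$ are active, so $v\le F(y,w_i)\le v+\omega$. This gives (4).

Let $s=\delta/(LD^2)$ and $\Gamma_i=\nabla_wF(y,w_i)^T(\bar w_i-w_i)$. Since the step from $w_i$ was rejected, we have $s\Gamma_i-\frac12Ls^2D^2\le\omega$. Hence $\Gamma_i\le\delta/8+\delta/2$, which gives (3).

Now put $f:=\sum_i\mu_iF(\cdot,w_i)$. We use the strong convexity of $\sum_i\mu_ic_i+\rho\|\cdot-z\|^2$ and the bound $2\rho\|y-z\|\le\varepsilon/2$ to obtain

$$f(x)\ge\sum_i\mu_ic_i(x)\ge v-\tfrac\varepsilon2\|x-y\|-\tfrac\rho2\|x-y\|^2\quad\text{on }X.$$

Moreover, $f(y)\le v+\omega$. For $x'\in X$ with $\|x'-y\|\le1$, insert $x=y+s(x'-y)$, now with $s=\sqrt{\omega/L}$. This yields

$$\nabla f(y)^T(x'-y)\ge-\frac\varepsilon2-\frac\omega s-Ls\ge-\frac34\varepsilon.\qquad\square$$

**Lemma 2** *Adding a cut in Step 2 raises the value of the top frame by at least $\gamma$.*

*Proof* Let $c$ be the new cut. The function $c+\rho\|\cdot-z\|^2$ is convex. At $y$, it exceeds $m+\omega$ and its gradient has norm at most $2L$. It is therefore at least $m+\omega/2\ge m+\gamma$ within distance $\omega/(4L)$ of $y$. At all other points, (8) gives $\varphi\ge m+\gamma$. $\square$

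The next lemma is the reason for the stack. It allows two frames of equal level to be combined like the carry in a binary counter.

**Lemma 3** *Let $(z,B)$ have level $\ell$ and minimizer $y$ with $\|y-z\|>r$. If $(y,B')$ has level at least $\ell$, then $(z,B\cup B')$ has value at least $\ell h+\rho r^2/18$. In particular, its level exceeds $\ell$.*

*Proof* Put $d=\|y-z\|$ and $e=\|x-y\|$ for $x\in X$. If $e\ge d/3$, then (8) gives $\varphi(x)\ge\ell h+\rho d^2/18$. If $e\le d/3$, then

$$\max_{c\in B'}c(x)+\rho\|x-z\|^2\ge\ell h-\rho e^2+\rho\|x-z\|^2\ge\ell h+\rho(d^2-2de)\ge\ell h+\frac{\rho d^2}3.\qquad\square$$

**Theorem 1** *Under Assumption 1 and (5), the method returns an $(\varepsilon,\delta)$-KKT point after at most*

$$K_{\rm it}:=2^{\,320\rho\Delta/\varepsilon^2+1}\,(1+h/\gamma)$$

*iterations, however the user's candidates are chosen. Apart from those candidates, it needs $O(K_{\rm it}\min\{n_x,K_{\rm it}\})$ evaluations of $F$ and $\nabla F$.*

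*Proof* Call a stack *admissible* if the following conditions hold:

- The bottom center is $x^0$, and all values are nonnegative.
- The levels decrease strictly from bottom to top.
- Each frame below the top satisfies $\|y-z\|>r$, and its minimizer $y$ is the center of the next frame.

The initial stack is admissible, and every iteration preserves admissibility. The bottom value is at most $\varphi(x^0)\le V(x^0)\le\Delta$. Hence the levels $\ell_1>\ell_2>\cdots$ satisfy

$$1\le\Sigma:=\sum_j2^{\ell_j}<2^{\Delta/h+1}.$$

Consider an iteration which does not stop. If Step 3 merges frames, then by Lemma 3 the last frame to receive cuts ends with a higher level than before. The frames below it are unchanged. Since the deleted frames had distinct smaller levels before the iteration, $\Sigma$ increases. Without a merge, a push increases $\Sigma$ as well.

In the remaining case, only the top value changes, and it rises by at least $\gamma$. This can happen at most $h/\gamma$ times in a row without an increase of $\Sigma$. The iteration bound follows. Finally, each iteration creates one cut, and each frame keeps at most $n_x+1$ cuts. $\square$

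*Remark 1* The user's candidates may come from a second-order method, from multistart, or from any other heuristic, even one that inspects the current scenarios. At termination, none of the candidates tried at the returned decision beats a returned scenario by more than $\omega$.

In the setting of [18], one can try a maximizer $\hat w$ of the concave overestimate. At termination we then have $V(y)\le v+\omega+\bar\lambda(1-\|\hat w\|^2)$. If $\|\hat w\|=1$, the returned scenarios are global worst cases up to $\omega$.

*Remark 2* Robust constraints $\max_wF_i(x,w)\le0$ can be included by a penalty. For this, Theorem 1 is applied to $F_0(x,w_0)+\beta\sum_i\pi_iF_i(x,w_i)$, where the weights $\pi\ge0$ with $\sum_i\pi_i\le1$ are additional lower-level variables. The maximum of this function is the usual $\ell_\infty$-penalty function of the robust counterpart.

### 3.2 Membership in CLS

**Theorem 2** *ROBUST-KKT is in CLS. This remains true if $\delta$ is given in binary, and that version is CLS-complete.*

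*Proof* A sufficiently accurate fixed point of the projected gradient descent–ascent map is a solution with $k=1$. The problem is therefore in PPAD, as in [10].

For PLS, apply the method to $F+L$ with $x^0=0$, $w^0=0$, $\rho=L$, $\Delta=2L$ and $D=2n_w$. All cuts have the same Hessian, so (7) is a convex quadratic program. It can be solved exactly, together with its multipliers, in polynomial time. An admissible stack has at most $\Delta/h+1$ frames. This number is polynomial because $L$ and $1/\varepsilon$ are unary.

We round all centers, and the points $(y,w)$ used in (6), to a dyadic grid of width $\zeta$. In the definition of admissibility, the next center becomes the rounded minimizer. Cuts remain exact minorants, so Lemma 1 is unaffected. The estimates of Lemmas 2 and 3 change by at most $\zeta$ times a polynomial in $L$, $n_x$ and $n_w$. Lemma 3 has the slack $\rho r^2/18-h=\rho r^2/180$. With polynomially many bits for $\zeta$, a merge therefore still raises the level, and a new cut still raises the value by $\gamma/2$.

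Admissible stacks now have polynomial size and can be recognized in polynomial time. The proofs above use only admissibility, and not how a stack was reached. Hence, at every admissible stack, one iteration either returns a solution or increases the pair $(\Sigma,\lfloor2m/\gamma\rfloor)$ lexicographically, where $m$ is the top value. This is a reduction to PLS. Membership in CLS follows from [12].

For binary $\delta$, hardness is inherited from [12]. It is shown there that finding an approximate KKT point on the unit square is CLS-hard for binary tolerances, even if the function is promised to have a Lipschitz gradient. After a change of sign and scaling, this is the case in which $F$ does not depend on $x$. $\square$

Note that this last argument says nothing about unary tolerances, for which gradient ascent solves the lower level in polynomial time.

## 4 Hardness at inverse polynomial accuracy

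The central object of this section is a function which is periodic in an upper-level variable $t$. Its averaged $t$-derivative is nevertheless positive whenever the other variables are stationary, unless the scenarios reveal the solution of a hard discrete problem. Copies of this function then drive the variables of a second hard problem. Reducing from two problems at once is an idea from [9,12], which was used for min–max problems in [3].

### 4.1 Two discrete problems

An instance of PURE-CIRCUIT has $n_c$ nodes, each of which is the output of exactly one gate. The three nodes of a gate are distinct. One must assign values in $\{0,1,\bot\}$ subject to two rules:

- The output of a NOR gate is $1$ if both inputs are $0$, and it is $0$ if some input is $1$.
- At least one of the two outputs of a PURIFY gate lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal the input.

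This problem is PPAD-complete [11].

The second problem is a total version of the verifiable lines in [6].

**Definition 3** In the problem LINE, the first $R$ entries of a string $u\in\{\pm1\}^n$ encode its *index* $\iota(u)\in\{0,\dots,2^R-1\}$. We are given a circuit which declares strings *valid* or invalid, a circuit $\mathrm{Next}$ mapping strings to strings, and a valid string $u^0$ of index $0$. A solution is either

(i) a valid string $u$ such that $\mathrm{Next}(u)$ is not a valid string of index $\iota(u)+1$, or

(ii) two different valid strings with the same index.

**Lemma 4** *LINE is UEOPL-hard.*

*Proof* The defining problem of UEOPL [13] has a successor circuit $S$, a predecessor circuit $P$, and a potential $\Phi$ with values in $\{0,\dots,2^R-1\}$. They satisfy $P(0)=0\ne S(0)$ and $\Phi(0)=0$. Its solutions include:

(a) a vertex $s$ with $P(S(s))\ne s$;

(b) a vertex $s\ne S(s)$ with $P(S(s))=s$ and $\Phi(S(s))\le\Phi(s)$;

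(c) two vertices $s\ne s'$, neither fixed by $S$, with $\Phi(s)=\Phi(s')$ or $\Phi(s)<\Phi(s')<\Phi(S(s))$.

Declare the string $(j,s)$ valid if $\Phi(s)\le j<\Phi(S(s))$. Let $\mathrm{Next}(j,s)$ be $(j+1,s)$ if this is valid, and $(j+1,S(s))$ otherwise. If $(0,0)$ is invalid, then $0$ is a solution of type (a) or (b). Otherwise we take it as $u^0$.

A solution (ii) gives (c). A solution (i) gives a vertex $s'=S(s)\ne s$ with $\Phi(S(s'))\le\Phi(s')$. If neither $s$ nor $s'$ is of type (a), then $S(s')\ne s'$, and $s'$ is of type (b). $\square$

### 4.2 A smooth encoding of the line

Let $\sigma(s)=10s^3-15s^4+6s^5$ on $[0,1]$, extended by $0$ to the left and by $1$ to the right. This function is twice continuously differentiable and satisfies

$$0\le\sigma'\le2,\qquad\sigma'\le30\sqrt\sigma.\tag{9}$$

The last inequality follows from $\sigma'(s)\le30s^2$ and $\sigma(s)\ge s^3$ on $[0,1]$.

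For $a\in C:=[-1,1]^n$, let $\bar a\in\{\pm1\}^n$ be its sign vector, and call $\min_l|a_l|$ its *margin*. For $i=1,2,3$ put

$$\chi_i(a):=\prod_l\sigma(8|a_l|-i),\qquad \operatorname{sg}(a):=\chi_1(a)\,\bar a.$$

Thus $\chi_i$ is positive exactly for margins above $i/8$, and it equals one for margins of at least $(i+1)/8$.

A scenario will consist of $N=2R+1$ *registers* in $C$, in the order

$$p=(p_1,\dots,p_N)=(a_0,b_1,a_1,\dots,b_R,a_R).$$

They represent the stack of a doubling recursion, as in [2,6]: a call which advances the string $a_d$ by $2^d$ steps stores its midpoint in $b_d$. Let $I_d=1$ if $\bar b_d$ is valid with index $\iota(\bar a_d)+2^{d-1}$, and let $I_d=0$ otherwise. Let $\kappa(a)=\chi_2(a)$ if $\bar a$ is valid, and $\kappa(a)=0$ otherwise. We define

$$\lambda_{d,i}:=I_d\,\chi_1(a_d)\chi_i(b_d),\qquad T_d:=(1-\lambda_{d,2})\,\chi_1(a_0)\,\mathrm{Next}(\bar a_0)+\lambda_{d,2}\operatorname{sg}(b_d).$$

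Each register $p_j$ has a *target* $g_j(p)\in C$, given by

$$g_j(p):=\begin{cases}u^0&\text{for the register }a_R,\\ \kappa(a_d)\,T_d&\text{for the register }b_d,\\ (1-\lambda_{d,3})\operatorname{sg}(a_d)+\lambda_{d,3}\operatorname{sg}(b_d)&\text{for the register }a_{d-1},\end{cases}$$

where $1\le d\le R$. Every discontinuous factor is multiplied by a cutoff which vanishes near its discontinuities. The targets are therefore twice continuously differentiable with polynomially bounded derivatives. Let $\Lambda\ge1$ be an integer, polynomial in $n$, which is a Lipschitz constant for all targets and for $\sqrt n\,\kappa$.

Register $j$ is called *consistent* if $\|p_j-g_j(p)\|_\infty\le1/2$. A finite family of points $p$ is called *inconclusive* if the sign vectors of all their registers, together with the images of these under $\mathrm{Next}$, contain no solution of LINE. This can be checked in polynomial time.

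**Lemma 5** *Let $p$ and $p'$ belong to an inconclusive family.*

1. *Some register of $p$ is not consistent.*
2. *If the first $j-1$ registers of both points are consistent and $\|(p_l-p'_l)_{l>j}\|\le\xi\le1/2$, then $\|g_j(p)-g_j(p')\|\le\Lambda\xi$.*

*Proof* We prove two claims by induction on $d$.

$(A_d)$ If all registers before $a_d$ are consistent, $\bar a_d$ is valid, and $a_d$ has margin at least $1/2$, then $a_0$ has margin at least $1/2$ and $\bar a_0$ is valid with index $\iota(\bar a_d)+2^d-1$.

$(B_d)$ If all registers before $b_d$ are consistent and $\kappa(a_d)>0$, then $T_d$ is a valid string of index $\iota(\bar a_d)+2^{d-1}$, equal to $\bar b_d$ or to $\mathrm{Next}(\bar a_0)$.

Claim $(A_0)$ is trivial. Assume $(A_{d-1})$ and the hypotheses of $(B_d)$. Then $\chi_1(a_d)=1$. Whenever $\lambda_{d,2}>0$, the vector $\operatorname{sg}(b_d)=\bar b_d$ is a valid string of the required index. This settles the case $\lambda_{d,2}=1$.

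If $\lambda_{d,2}<1$, then $\lambda_{d,3}=0$, so the target of $a_{d-1}$ is $\bar a_d$. By consistency, $a_{d-1}$ has this sign vector and margin at least $1/2$. By $(A_{d-1})$ and the absence of solutions (i), $\mathrm{Next}(\bar a_0)$ is valid and has the required index. If $\lambda_{d,2}>0$, it equals $\bar b_d$, because there is no solution (ii). This proves $(B_d)$.

Under the hypotheses of $(A_d)$ we have $\kappa(a_d)=1$. Hence $b_d$ has sign vector $T_d$ and margin at least $1/2$. It follows that $\lambda_{d,3}=1$, so the same is true for $a_{d-1}$. Now $(A_{d-1})$ gives $(A_d)$.

If all registers were consistent, $(A_R)$ would give a valid string of index $2^R-1$, which is a solution (i). This proves the first statement.

The target of a register $a_d$ depends only on later registers, so the second statement is clear for it. Consider a register $b_d$. If $\kappa(a_d)$ and $\kappa(a'_d)$ are both positive, both margins exceed $1/4$, and hence $\bar a_d=\bar a'_d$. By $(B_d)$ and the absence of solutions (ii), we get $T_d(p)=T_d(p')$. In this case, and also if one of the two factors vanishes, the targets differ by at most $\sqrt n\,|\kappa(a_d)-\kappa(a'_d)|\le\Lambda\xi$. $\square$

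The second statement is what makes additional scenarios useless in the construction below. Scenarios may differ in their early registers, but if these are consistent, they agree on the next target.

### 4.3 A periodic function with a positive slope

Put $H:=2(2N+4)$ and $K:=(64H\Lambda)^2$. We define periodic parameters $\beta(t)$, $\alpha_j(t)$ and $\theta_j(t)$, which vanish at $t=0$. One period consists of $2N+4$ phases of unit length:

1. $\beta$ rises to $1$.
2. All $\alpha_j$ rise to $K$.
3. For $j=1,\dots,N$ in turn, there is a phase in which $\alpha_j$ falls to $16$, followed by a phase in which $\theta_j$ rises to $7/8$.
4. $\beta$ falls to $0$.
5. All $\alpha_j$ and $\theta_j$ return to $0$.

Each transition follows the profile $\sigma$, and parameters which are not mentioned stay constant. Let $U(t):=2t-H\sigma(t)$ on $[0,2N+4]$. By the choice of $H$, this extends to a periodic $C^2$ function. For $y,p\in C^N$ we define

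$$r_j:=(1-\theta_j)y_j+\theta_jg_j(p)-p_j,\qquad \Psi:=\sum_j\alpha_j\|r_j\|^2,$$

$$E(t,y,p):=U(t)+H\beta(t)\big(1-\sigma(\Psi)\big).\tag{10}$$

Note that $|E|\le2H$.

**Lemma 6** *Let $\tau:=1/(3600HKNn)$. Suppose that $p^1,\dots,p^k$ is an inconclusive family, that $\mu$ is a probability vector, and that*

$$\sum_i\mu_i\nabla_yE(t,y,p^i)^T(y'-y)\ge-\tau,\qquad\nabla_pE(t,y,p^i)^T(p'-p^i)\le\tau\tag{11}$$

*for all $y',p'\in C^N$ and all $i$. Then $\sum_i\mu_i\,\partial_tE(t,y,p^i)\ge1/2$.*

*Proof* We go through the phases. In phase 1 we have $\Psi=0$, so $\partial_tE=U'+H\beta'=2$. In all other phases $U'=2$. In particular, $\partial_tE=2$ in phase 5.

In phase 2 we have $\Psi=K\sigma(s)\|y-p\|^2$, where $s$ is the time elapsed in the phase. For $p=p^i$ put

$$Z:=HK\sigma'(\Psi)\|y-p\|^2\le8HKNn.$$

The second condition in (11), with $p'=y$, reads $2\sigma(s)Z\le\tau$. Using (9), we find

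$$\partial_tE=2-\sigma'(s)Z\ge2-30\sqrt{\sigma(s)Z\cdot Z}\ge1.$$

While some $\alpha_j$ falls in part 3, we have $\partial_t\Psi\le0$, and hence $\partial_tE\ge2$.

For the remaining phases, call a scenario *live* if $\Psi<1$. For all other scenarios, $\partial_tE=2$ and $\nabla_yE=0$. If register $l$ has completed both of its phases, a live scenario satisfies $\|r_l\|<1/4$. Hence

$$\|g_l(p)-p_l\|_\infty\le\|r_l\|+\tfrac18\|g_l(p)-y_l\|_\infty\le\tfrac12,$$

so the register is consistent. By the first part of Lemma 5, no scenario is live in phase 4, which settles that phase.

It remains to consider the rise of $\theta_j$. We may assume that some scenario is live, and we let $g^*$ be its $j$th target. Every live scenario $p$ has consistent registers before $j$, and its registers after $j$ are within distance $K^{-1/2}$ of those of $y$. The second part of Lemma 5 therefore gives $\|g_j(p)-g^*\|\le2\Lambda/\sqrt K$.

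Put $q:=-32H\sigma'(\Psi)r_j$. Then $\|q\|\le16H$ and $\nabla_{y_j}E=(1-\theta_j)q$. For every scenario, we obtain

$$\partial_tE=2+\frac{\theta_j'}{1-\theta_j}\,\nabla_{y_j}E^T(g^*-y_j)+\theta_j'\,q^T\big(g_j(p)-g^*\big).$$

The last term has absolute value at most $2\cdot16H\cdot2\Lambda/\sqrt K=1$. The direction $g^*-y_j$ is feasible and common to all scenarios, and $0\le\theta_j'/(1-\theta_j)\le16$. Averaging and using the first condition in (11) gives the lower bound $1-16\tau\ge1/2$. $\square$

### 4.4 The reduction

**Theorem 3** *ROBUST-KKT is UEOPL-hard. This holds for twice continuously differentiable $F$, and even if condition (4) is dropped.*

*Proof* Take an instance of a problem in UEOPL. By Lemma 4 it reduces to an instance of LINE. Since $\mathrm{UEOPL}\subseteq\mathrm{PPAD}$, it also reduces to an instance of PURE-CIRCUIT. It suffices to solve one of the two.

For each node $\nu$ of the circuit, we introduce upper-level variables $z_\nu\in[-1,1]$ and $y^\nu\in C^N$, and a lower-level variable $p^\nu\in C^N$. We read $z_\nu\le-1/2$ as the value $0$, $z_\nu\ge1/2$ as the value $1$, and anything else as $\bot$.

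For a NOR gate with inputs $\nu',\nu''$ and output $\nu$, put

$$c_\nu(z):=\sigma(-2z_{\nu'})\,\sigma(-2z_{\nu''}).$$

For a PURIFY gate with input $\nu$ and outputs $\nu',\nu''$, put

$$c_{\nu'}(z):=\sigma(2z_\nu+1),\qquad c_{\nu''}(z):=\sigma(2z_\nu).$$

In the latter case, $c_{\nu'}=1$ or $c_{\nu''}=0$ always holds. Thus all gates are satisfied provided that, for every node,

$$c_\nu(z)=0\ \Rightarrow\ z_\nu\le-\tfrac12,\qquad c_\nu(z)=1\ \Rightarrow\ z_\nu\ge\tfrac12.\tag{12}$$

With $\eta:=1/(64Hn_c)$ we define

$$F:=\sum_\nu\Big(\frac{z_\nu}4+\eta\,c_\nu(z)\,E\big(-z_\nu/\eta,\,y^\nu,\,p^\nu\big)\Big),\qquad\varepsilon:=\delta:=\frac{\eta\tau}{2Nn}.$$

The function $F$ is piecewise polynomial, and $F$ and $\nabla F$ can be evaluated exactly in polynomial time. Its derivatives up to order two are polynomially bounded, and so is $1/\varepsilon$.

Consider any point satisfying (2) and (3). We may assume that, for each $\nu$, the components $p^\nu$ of its scenarios form an inconclusive family. Otherwise we have solved LINE. Since $|E|\le2H$ and all partial derivatives of the functions $c_\nu$ are bounded by $4$, we have

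$$\Big|\frac{\partial F}{\partial z_\nu}-\Big(\frac14-c_\nu\,\partial_tE\Big)\Big|\le8\eta Hn_c=\frac18.\tag{13}$$

If $c_\nu=0$, the averaged derivative in $z_\nu$ is at least $1/8$. As $\varepsilon<1/16$, condition (2) implies that $z_\nu$ cannot be decreased by $1/2$ within the box. Hence $z_\nu\le-1/2$.

If $c_\nu=1$, we restrict (2) and (3) to the variables $y^\nu$ and $p^\nu$. Since $\operatorname{diam}C^N\le2Nn$, this gives (11). By Lemma 6 and (13), the averaged derivative in $z_\nu$ is at most $1/4-1/2+1/8=-1/8$. Hence $z_\nu\ge1/2$.

This proves (12), so $z$ solves PURE-CIRCUIT. $\square$

The P-matrix linear complementarity problem and simple stochastic games reduce to problems in UEOPL [13]. We obtain the following consequence.

**Corollary 1** *If ROBUST-KKT can be solved in time polynomial in the dimensions, the evaluation time, $L$, $1/\varepsilon$ and $1/\delta$, then both of these problems can be solved exactly in polynomial time.*

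*Remark 3* Theorem 3 carries over to Euclidean balls, with an objective that has a Lipschitz gradient. The formulas above define $F$ on balls of polynomial radius which contain the unit neighborhoods of the boxes. We add $M\operatorname{dist}(x,X)^2-M\operatorname{dist}(w,W)^2$ and halve the tolerances. For polynomially large $M$, testing (2) and (3) in the direction of the projections shows that all points lie within any prescribed inverse polynomial distance of the boxes. The penalty gradients are normal to the boxes, so the projections satisfy (2) and (3) for the original problem.

## 5 A limit for black-box reductions

It is natural to ask whether Theorem 3 can be strengthened to CLS-hardness. Its proof relied on the fact that two valid strings with the same index count as a solution. We now show that a black-box reduction cannot start from the corresponding line problem without this rule. The argument adapts the gluing of certificates from [15], which is related to [8].

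Consider $2^b$ layers with $2^b$ nodes each. A *table* marks each node as used or unused. A used node points to one node in each adjacent layer. A fixed start node in the first layer is always used. A *solution* is a used node which lies in the last layer, or lies in the first layer and differs from the start, or has a pointer that is not returned. This is an oracle form of the end-of-potential-line problem. Relative to the table, it lies in both PPAD and PLS.

**Definition 4** A *black-box reduction* assigns to each table a function $F$ satisfying the promise in Definition 2, with the following properties:

- The dimensions, $L$, $1/\varepsilon$ and $1/\delta$ depend only on $b$ and are polynomial in $b$.
- At each point, $F$ and $\nabla F$ are determined by $q=\operatorname{poly}(b)$ adaptive look-ups in the table.
- From any $(\varepsilon,\delta)$-KKT point with $k$ scenarios, a solution is recovered by $\operatorname{poly}(b,k)$ look-ups.

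**Theorem 4** *No such reduction exists.*

*Proof* A *line table* has one used node per layer, with consecutive used nodes pointing to each other. We use the following *extension rule* to answer look-ups. A node to which nothing points is declared unused. Any other node returns the pointers it receives, and points to a fresh node on a remaining side.

Starting from the start node, this rule reveals at most one further layer per look-up. Hence, for large $b$, no procedure with polynomially many look-ups finds a used node in the upper half of the layers on every line table. We turn a reduction into such a procedure. Suppose that the procedure described below runs on a line table and never meets such a node. We will derive a contradiction.

*Step 1: gluing.* Let $k=\lceil4L^2/\varepsilon^2\rceil$. Let $Q$ bound the number of look-ups needed to recover a solution from $k$ scenarios and to verify it. The procedure first follows the line through the first $Q+1$ layers. We denote by $\mathcal K$ the set of entries read so far.

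A *record* is a part of a line table without used nodes in the upper half. Fix $x$ and $v$. A *witness* is a scenario $w$, together with the set $\mathcal R$ of entries read when evaluating at $(x,w)$ on some table, such that $\mathcal K\cup\mathcal R$ is a record, (3) holds, and $F(x,w)\in[v-\delta,v]$. Its *open part* consists of the nodes which have an entry in $\mathcal R$ or receive a pointer from $\mathcal R$, and which have not yet been read. There are at most $3q$ of them.

We claim that $k$ witnesses with pairwise disjoint open parts cannot satisfy (2) with equal weights. By disjointness, the union of $\mathcal K$ and their sets $\mathcal R$ is a partial table with two properties:

- Every pointer to a node with an entry is returned.
- Every node without an entry receives at most one pointer from each side.

Indeed, a violation cannot lie within one record, so it would involve a node in two open parts. The extension rule preserves both properties. Moreover, the nodes which receive a pointer but have no entry are more than $Q$ layers away from the first and the last layer. If the witnesses satisfied (2), they would form a KKT point for every completion of this partial table. The recovery, answered by the extension rule, would then fail. This proves the claim.

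*Step 2: a common descent direction.* Let $\mathcal D=\{d:x+d\in X,\ \|d\|\le1\}$. A *round* starts with $d_1=0$. Given $d_j$, we pick, if possible, a witness whose gradient $f_j=\nabla_xF$ satisfies $f_j^Td_j>-\varepsilon/2$ and whose open part is disjoint from those already picked in this round. We then let $d_{j+1}$ be the projection of $d_j-f_j/(L\sqrt k)$ onto $\mathcal D$. These choices need no look-ups.

After $k$ picks, the standard estimate for projected gradient steps [23] would give

$$\frac1k\sum_jf_j^Td\ge\frac1k\sum_jf_j^Td_j-\frac L{\sqrt k}>-\varepsilon\quad\text{for all }d\in\mathcal D,$$

contrary to Step 1. So the round ends earlier, at a direction $d$ for which no pick is possible. We then read the open parts of all picked witnesses.

Consider a witness whose entries agree with the actual table, and let $f$ be its gradient. If $f^Td>-\varepsilon/2$, its open part has just lost a node. This happens in at most $3q$ rounds. Let $d(x,v)$ be the average of the final directions of $\lceil24qL/\varepsilon\rceil$ rounds. Every such witness then satisfies

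$$\nabla_xF(x,w)^Td(x,v)\le-\varepsilon/4.\tag{14}$$

*Step 3: descending and returning.* Let $D=2n_w$ and $s=\min\{\varepsilon,\delta\}/(4LD)$. Starting from $x_0=0$ and $v_0=L+1$, compute

$$x_{j+1}=x_j+s\,d(x_j,v_j),\qquad v_{j+1}=v_j-s\varepsilon/8,$$

until $v_j\le-L$. At the last point, every scenario has value at least $v_j$.

We now go backwards. Suppose that $F(x_{j+1},w)\ge v_{j+1}$. By polynomially many ascent steps, we can also arrange that $w$ satisfies (3) at $x_{j+1}$ with tolerance $\delta/2$. We then evaluate at $(x_j,w)$. By the choice of $s$, condition (3) holds there and $F(x_j,w)\ge v_j-\delta$. If $F(x_j,w)<v_j$, then $w$ was a witness for $(x_j,v_j)$, and (14) gives

$$F(x_{j+1},w)<v_j-\frac{s\varepsilon}4+\frac{Ls^2}2\le v_{j+1},$$

which is false. Hence $F(x_j,w)\ge v_j$.

After polynomially many look-ups in total, we arrive at $F(x_0,w)\ge L+1$. This contradicts $|F|\le L$. $\square$

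## 6 Conclusions

We have examined the cost of solving a robust optimization problem locally when its lower level is not made concave. Allowing several scenarios removes the dependence of the evaluation count on the dimensions. On boxes, and for an inverse polynomial upper-level tolerance, it also moves the problem from PPAD-complete into CLS. Nevertheless, the problem remains UEOPL-hard when all tolerances are inverse polynomial. Unless UEOPL has polynomial algorithms, accepting local worst cases therefore does not restore the polynomial complexity which a concave overestimate such as that of [18] provides.

The method of Sect. 3 is a theoretical one, and we have neither optimized its constants nor tested it numerically. We have also not identified a class for which ROBUST-KKT with unary tolerances is complete. Theorem 4 rules out CLS only for black-box reductions, and we have not decided membership in UEOPL.

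## References

1. Ben-Tal, A., Nemirovski, A.: Robust convex optimization. Math. Oper. Res. **23**, 769–805 (1998)
2. Bennett, C.H.: Time/space trade-offs for reversible computation. SIAM J. Comput. **18**, 766–776 (1989)
3. Bernasconi, M., Castiglioni, M.: The complexity of min-max optimization with product constraints. arXiv:2602.04665 (2026)
4. Bernasconi, M., Castiglioni, M., Celli, A., Hollender, A.: Min-max optimization requires exponentially many queries. arXiv:2605.13806 (2026)
5. Bernasconi, M., Castiglioni, M., Celli, A., Hollender, A.: The complexity of min-max optimization for quadratic polynomials. arXiv:2606.17000 (2026)
6. Bitansky, N., Paneth, O., Rosen, A.: On the cryptographic hardness of finding a Nash equilibrium. In: Proceedings of FOCS (2015)
7. Blankenship, J.W., Falk, J.E.: Infinitely constrained optimization problems. J. Optim. Theory Appl. **19**, 261–281 (1976)
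8. Blum, M., Impagliazzo, R.: Generic oracles and oracle classes. In: Proceedings of FOCS (1987)
9. Daskalakis, C., Papadimitriou, C.: Continuous local search. In: Proceedings of SODA (2011)
10. Daskalakis, C., Skoulakis, S., Zampetakis, M.: The complexity of constrained min-max optimization. In: Proceedings of STOC (2021)
11. Deligkas, A., Fearnley, J., Hollender, A., Melissourgos, T.: Pure-Circuit: tight inapproximability for PPAD. J. ACM **71** (2024)
12. Fearnley, J., Goldberg, P.W., Hollender, A., Savani, R.: The complexity of gradient descent: CLS = PPAD ∩ PLS. J. ACM **70** (2023)
13. Fearnley, J., Gordon, S., Mehta, R., Savani, R.: Unique end of potential line. J. Comput. Syst. Sci. **114**, 1–35 (2020)
14. Fiez, T., Jin, C., Netrapalli, P., Ratliff, L.J.: Minimax optimization with smooth algorithmic adversaries. arXiv:2106.01488 (2021)
15. Göös, M., Hollender, A., Jain, S., Maystre, G., Pires, W., Robere, R., Tao, R.: Separations in proof complexity and TFNP. In: Proceedings of FOCS (2022)
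16. Hare, W., Sagastizábal, C.: A redistributed proximal bundle method for nonconvex optimization. SIAM J. Optim. **20**, 2442–2473 (2010)
17. Hettich, R., Kortanek, K.O.: Semi-infinite programming: theory, methods, and applications. SIAM Rev. **35**, 380–429 (1993)
18. Houska, B., Diehl, M.: Nonlinear robust optimization via sequential convex bilevel programming. Math. Program. **142**, 539–577 (2013)
19. Keswani, V., Mangoubi, O., Sachdeva, S., Vishnoi, N.K.: A convergent and dimension-independent min-max optimization algorithm. arXiv:2006.12376 (2020)
20. Lin, T., Jin, C., Jordan, M.I.: Near-optimal algorithms for minimax optimization. In: Proceedings of COLT (2020)
21. Melcher, C., Alizadeh, Z., Hiett, L., Jalilzadeh, A., Yazdandoost Hamedani, E.: Semi-infinite nonconvex constrained min-max optimization. arXiv:2510.12007 (2025)
22. Ostrovskii, D.M., Barazandeh, B., Razaviyayn, M.: Nonconvex-nonconcave min-max optimization with a small maximization domain. arXiv:2110.03950 (2021)
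23. Zinkevich, M.: Online convex programming and generalized infinitesimal gradient ascent. In: Proceedings of ICML (2003)
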